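\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\rev}{\blacktriangleleft}

\begin{document}

\title{A short proof of the reverse secret-key bound for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Pirandola, Garc\'{\i}a-Patr\'{o}n,
Braunstein and Lloyd that the reverse secret-key capacity of a memoryless
channel is at least its reverse coherent information, optimized over inputs
of finite entropy. For every one-mode Gaussian channel with transmission
$\tau\neq1$ and temperature $\bar n$, this bound equals
$\max\{0,-\log|1-\tau|-g(\bar n)\}$, where $g$ is the thermal entropy, and
it can be positive when the channel is antidegradable. The key comes from a
measurement whose outcome is a matrix of phases. The Gaussian optimum comes
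from one change of variables in phase space.
\end{abstract}

\maketitle

In quantum key distribution, the direction of the public discussion matters.
If the receiver (Bob) assists the sender (Alice), a key can survive the loss
of most of the signal to an eavesdropper (Eve) \cite{RR}. Pirandola,
Garc\'{\i}a-Patr\'{o}n, Braunstein and Lloyd \cite{PGBL} expressed this fact
as a theorem on capacities. They bounded the reverse secret-key capacity from
below by the additive quantity $E_R$ of Ref.~\cite{Raul}, evaluated $E_R$ for
one-mode Gaussian channels, and concluded that antidegradable channels can
generate a key. Their Letter omits the derivations, which are usually
assembled from three ingredients. The first is the hashing inequality, proven
in finite dimension by random coding \cite{DW} or by decoupling with
Haar-random unitaries \cite{HOW,HHWY}, and carried to bosonic modes by a
photon cutoff and the continuity of entropy \cite{PLOB}. (Longer treatments
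that work directly in infinite dimension, and give finer results, are in
Refs.~\cite{Yamasaki,Wilde}.) The second is the symplectic spectrum of a
two-mode output state \cite{PLOB}, computed for each canonical form of the
channel \cite{HolevoCanonical}. The third is Gaussian extremality, which
excludes better inputs of finite energy \cite{HolevoGain}; Appendix~A of
Ref.~\cite{Barber} gives a recent account for the thermal-loss channel.

In this paper we prove the theorem, for inputs of finite entropy and, in the
Gaussian case, for any transmission $\tau\neq1$, without these ingredients.
We keep the principle of Refs.~\cite{HOW,HHWY} that decoupling Eve produces a
decoder, but we let Bob measure with matrices of independent phases.
Ensembles of this type were used to build quantum codes in
Ref.~\cite{Phases}. The point here is that the whole ensemble is already a
measurement. Nothing has to be orthonormalized, and the error is bounded by
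Pythagoras' theorem in any dimension. For the Gaussian optimum we borrow
Holevo's idea of controlling an entropy gain by the image of the identity
\cite{HolevoGain}. We apply it to Eve's two-mode output, where it reduces to
a Jacobian and a count of typical dimensions. All Gaussian channels with
$\tau\neq1$ are then treated at once, with no energy constraint. As a
supplement, we derive the rate of the noisy protocol of Ref.~\cite{PGBL} and
prove the separation from $E_R$ that was shown there by a plot. The
multi-letter capacity formulas of that Letter are neither used nor discussed.

We first fix the setting. Hilbert spaces are separable and $\log$ has base
two. A channel $\mathcal{N}$ from $A'$ to $B$ is dilated to an isometry $U$
from $A'$ to $BE$, with $E$ in Eve's hands. It is \textit{antidegradable} if
a channel applied to $E$ reproduces the state of $B$ for every input. A pure
input $|\Phi\rangle_{AA'}$ gives the output
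$|\Psi\rangle_{ABE}=U|\Phi\rangle$, whose \textit{reverse coherent
information} is
\begin{equation*}
I(A\langle B):=H(A)-H(AB)=H(A)-H(E)~.
\end{equation*}
For this difference to be defined, the input of each channel use is always
assumed to have finite entropy. This is automatic in finite dimension, and
for modes of finite energy. The value $-\infty$ is allowed. We set
$E_R^{(1)}(\mathcal{N}):=\max\{0,\sup_\Phi I(A\langle B)\}$ and
$E_R(\mathcal{N}):=\lim_n E_R^{(1)}(\mathcal{N}^{\otimes n})/n$.

In a \textit{reverse protocol}, Alice sends part of a pure state through
$\mathcal{N}^{\otimes n}$. Bob measures, keeps a key with $L$ values and
broadcasts one message. Alice then estimates the key by a measurement that
depends on the message. As $n\to\infty$, the final state must approach, in
trace norm, a state in which the two keys are equal, uniform, and independent
of Eve's systems and the message together. The supremum of the achievable
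rates $\lim_n n^{-1}\log L$ is the \textit{reverse secret-key capacity}
$K_\rev(\mathcal{N})$. Allowing only inputs $|\Phi\rangle^{\otimes n}$ defines
$K_\rev^\otimes(\mathcal{N})$. The first half of the theorem states that, for
every channel,
\begin{equation}
K_\rev(\mathcal{N})\geq K_\rev^\otimes(\mathcal{N})\geq
E_R^{(1)}(\mathcal{N})=E_R(\mathcal{N})~.  \label{bounds}
\end{equation}
The first inequality holds by definition.

For the second we need two textbook facts. Fix $\delta>0$. For a subsystem
$X$ of finite entropy, let $P_X$ project onto the eigenvectors of
$\rho_X^{\otimes n}$ with eigenvalues between $2^{-n[H(X)+\delta]}$ and
$2^{-n[H(X)-\delta]}$. Then
\begin{equation}
\Tr P_X\leq2^{n[H(X)+\delta]},\quad
P_X\rho_X^{\otimes n}\leq2^{-n[H(X)-\delta]}I~.  \label{typ}
\end{equation}
By the law of large numbers, $P_X$ changes $|\Psi\rangle^{\otimes n}$ by
$o(1)$ in norm. By the triangle inequality, so does a product of a fixed
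number of such projectors, whether or not they commute. The other fact is
Uhlmann's theorem \cite{Uhlmann}. Suppose that two vectors $|u\rangle$ and
$|v\rangle$, not necessarily normalized, have marginals $\alpha$ and $\beta$
on a common finite-dimensional system, and that the purifying space of
$|v\rangle$ is infinite-dimensional. Then some isometry $V$ between the
purifying spaces satisfies
\begin{equation}
\big\Vert V|u\rangle-|v\rangle\big\Vert^2\leq\Vert\alpha-\beta\Vert_1~.
\label{uhl}
\end{equation}

Now take an input with $I(A\langle B)>0$, a rate
$0<R<I(A\langle B)-2\delta$, and $L=\lfloor2^{nR}\rfloor$. We analyze the
protocol on the vector $|\phi\rangle:=P_AP_E|\Psi\rangle^{\otimes n}$, and
denote its marginals by $\phi_A$, $\phi_E$ and $\phi_{BE}$. Since
$\phi_A\leq P_A\rho_A^{\otimes n}$ and $\Tr\phi_A\leq1$, we have
\begin{equation}
\Tr\phi_{BE}^2=\Tr\phi_A^2\leq2^{-n[H(A)-\delta]}~.  \label{purity}
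\end{equation}
Both projectors have finite rank, so the support of $|\phi\rangle$ on Bob's
side has a finite orthonormal basis $\{|y\rangle\}_{y=1}^d$. For each
$L\times d$ matrix $Z$ with entries in $\{1,i,-1,-i\}$, define an operator
from $B^n$ to a key register $S$ by
\begin{equation}
M_Z:=\frac{1}{\sqrt L}\sum_{s=1}^L\sum_{y=1}^d Z_{sy}\,|s\rangle\langle y|~.
\label{kraus}
\end{equation}
Let $\mathbb{E}$ be the average over these matrices, each with weight
$p=4^{-Ld}$. Then $\Ex M_Z^\dagger M_Z=\sum_y|y\rangle\langle y|$. The
operators $\sqrt p\,M_Z$ therefore form a measurement, once we add an abort
outcome for the orthogonal complement of the support. Bob performs this
measurement and broadcasts its outcome $Z$.

Write $\phi_{yy'}:=\langle y|\phi_{BE}|y'\rangle$. The marginal of
$M_Z|\phi\rangle$ on $SE^n$ is
\begin{equation*}
\frac1L\sum_{s,y,s',y'}Z_{sy}\bar Z_{s'y'}\,
|s\rangle\langle s'|\otimes\phi_{yy'}=\frac IL\otimes\phi_E+\Delta_Z~,
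\end{equation*}
where $\Delta_Z$ collects the terms with $(s,y)\neq(s',y')$. The coefficients
$Z_{sy}\bar Z_{s'y'}$ of these terms are orthonormal functions of $Z$,
because the entries are independent and $\Ex Z_{sy}=\Ex Z_{sy}^2=0$. Hence,
in the Hilbert-Schmidt norm,
\begin{equation*}
\Ex\Vert\Delta_Z\Vert_2^2\leq\frac1{L^2}\sum_{s,y,s',y'}
\Vert\phi_{yy'}\Vert_2^2=\Tr\phi_{BE}^2~.
\end{equation*}
The rank of $\Delta_Z$ is at most $L\,\Tr P_E$. The Cauchy-Schwarz inequality
and Eqs.~(\ref{typ}) and (\ref{purity}) now give
\begin{equation}
\left(\Ex\Vert\Delta_Z\Vert_1\right)^2\leq
2^{-n[H(A)-H(E)-R-2\delta]}\to0~.  \label{dec}
\end{equation}

The operator $(I/L)\otimes\phi_E$ has a purification
$|\Gamma\rangle_{SS'}|\chi\rangle_{E^n\tilde E}$, where
$|\Gamma\rangle=L^{-1/2}\sum_s|s\rangle|s\rangle$ and $\tilde E$ is
infinite-dimensional. By Eq.~(\ref{uhl}), Alice has an isometry $V_Z$ from
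$A^n$ to $S'\tilde E$ which brings $M_Z|\phi\rangle$ within squared distance
$\Vert\Delta_Z\Vert_1$ of this vector. She applies it on hearing $Z$. The two
steps together are described by the isometry
$W=\sum_Z\sqrt p\,|Z\rangle\otimes V_Z\otimes M_Z$, completed by the abort
branch, which annihilates $|\phi\rangle$. Thus
\begin{equation*}
\Big\Vert W|\phi\rangle-\sum_Z\sqrt p\,|Z\rangle|\Gamma\rangle|\chi\rangle
\Big\Vert^2\leq\Ex\Vert\Delta_Z\Vert_1\to0~.
\end{equation*}
Replacing $|\phi\rangle$ by the true state $|\Psi\rangle^{\otimes n}$, and
normalizing $|\chi\rangle$, changes this distance by $o(1)$. Reading $Z$, $S$
and $S'$ therefore gives, up to a vanishing error, equal and uniform keys
that are independent of $ZE^n$. Since $\delta$ is arbitrary, we obtain
$K_\rev^\otimes\geq E_R^{(1)}$.

For the equality in Eq.~(\ref{bounds}) we recall the argument of
Refs.~\cite{DJKR,Raul}. Any $n$-partite state satisfies
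$\sum_iH(\rho_i)=H(\rho)+D(\rho\Vert\rho_1\otimes\cdots\otimes\rho_n)$. The
relative entropy $D$ cannot increase under a channel \cite{Lindblad}, in
particular under the product channel from $A'^n$ to $E^n$. Therefore
\begin{equation*}
H(A'^n)-H(E^n)\leq\sum_i\left[H(A'_i)-H(E_i)\right]~,
\end{equation*}
so that $E_R^{(1)}(\mathcal{N}^{\otimes n})\leq nE_R^{(1)}(\mathcal{N})$.
Product inputs give the opposite inequality, and Eq.~(\ref{bounds}) is proven.

We turn to a bosonic mode, with quadratures $\hat x=(\hat q,\hat p)^T$ and
$[\hat q,\hat p]=2i$ \cite{Review}. Let $g(x):=(x+1)\log(x+1)-x\log x$. A
one-mode Gaussian state with covariance matrix (CM) $\mathbf V$ has entropy
$h(\sqrt{\det\mathbf V})$, where $h(\nu):=g[(\nu-1)/2]$. For large $\nu$ we
have $h(\nu)=\log(e\nu/2)+o(1)$. Up to an output displacement, which is
irrelevant here, a one-mode Gaussian channel $\mathcal{G}$ multiplies the
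mean by a real matrix $\mathbf T$ and maps
$\mathbf V\to\mathbf{TVT}^T+\mathbf N$. Its \textit{transmission} is
$\tau=\det\mathbf T$, and complete positivity means $\mathbf N\geq0$ and
$\det\mathbf N\geq(1-\tau)^2$. For $\tau\neq1$, its \textit{temperature}
$\bar n\geq0$ is fixed by
\begin{equation*}
\sqrt{\det\mathbf N}=\kappa w~,\quad\kappa:=|1-\tau|~,\quad w:=2\bar n+1~.
\end{equation*}
The second half of the theorem states that, for every $\mathcal{G}$ with
$\tau\neq1$,
\begin{equation}
E_R(\mathcal{G})=\max\left\{0,-\log\kappa-g(\bar n)\right\}~.  \label{ER}
\end{equation}

We use the usual dilation by a thermal mode \cite{CGH}, which can be written
without any canonical form. Put
$\mathbf R:=(\mathbf N/w)^{1/2}\,\mathrm{diag}[1,\mathrm{sgn}(1-\tau)]$, so
that $w\mathbf{RR}^T=\mathbf N$ and $\det\mathbf R=1-\tau$. Let $e$ be a
thermal mode with CM $w\mathbf I$, purified by a mode $F$ in a two-mode
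squeezed vacuum. Since $\det\mathbf T+\det\mathbf R=1$, the components of
$\mathbf T\hat x_{A'}+\mathbf R\hat x_e$ form a canonical pair. Completing it
to a symplectic basis gives a Gaussian unitary
\begin{equation}
\begin{pmatrix}\hat x_B\\ \hat x_C\end{pmatrix}=
\begin{pmatrix}\mathbf T&\mathbf R\\ \mathbf T'&\mathbf R'\end{pmatrix}
\begin{pmatrix}\hat x_{A'}\\ \hat x_e\end{pmatrix}~,  \label{dil}
\end{equation}
which dilates $\mathcal{G}$ with $E=CF$. The transpose of a symplectic matrix
is symplectic, whence $\det\mathbf T+\det\mathbf T'=1$. Moreover, $F$ never
meets the input. We thus have, for every input,
\begin{equation*}
|\det\mathbf T'|=\kappa~,\qquad H(F)=g(\bar n)~.
\end{equation*}
These two facts account for the two terms in Eq.~(\ref{ER}).

For the lower bound, Alice uses a two-mode squeezed vacuum of variance $\mu$,
so that $H(A)=h(\mu)$. The CM of $C$ is
$\mu\mathbf T'\mathbf T'^T+w\mathbf R'\mathbf R'^T$, with determinant
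$\kappa^2\mu^2+O(\mu)$. By subadditivity, as $\mu\to\infty$,
\begin{equation}
I(A\langle B)\geq H(A)-H(C)-H(F)\to-\log\kappa-g(\bar n)~.  \label{lower}
\end{equation}

For the upper bound, take any input of finite entropy, Gaussian or not. We
may assume $H(E)<\infty$. Let $D_\xi$ displace $n$ modes by
$\xi\in\mathbb{R}^{2n}$, and put $d\xi:=d^{2n}\xi/(4\pi)^n$. For a state
$\rho$ of these modes and any other system, the completeness relation of the
displacements reads $\int d\xi\,D_\xi\rho D_\xi^\dagger=I\otimes\rho'$, where
$\rho'$ is the marginal of the other system \cite{Twirl}. Consider Eve's test
$Q:=P_FP_EP_F$ and the positive operator
$\tilde Q:=U^{\dagger\otimes n}(I\otimes Q)U^{\otimes n}$ that it induces on
$A'^n$. By Eq.~(\ref{dil}), displacing the inputs by $\xi$ displaces $C^n$ by
$\mathbf T'\xi$, mode by mode, and leaves $F^n$ alone. Using completeness
first on $A'^n$ and then on $C^n$, we get
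\begin{align}
\Tr\tilde Q
&=\int d\xi\,\Tr\big[\tilde Q\,D_\xi\rho_{A'}^{\otimes n}D_\xi^\dagger\big]
\notag\\
&=\int d\xi\,\Tr\big[Q\,D_{\mathbf T'\xi}\,\rho_E^{\otimes n}
D_{\mathbf T'\xi}^\dagger\big]  \notag\\
&=\kappa^{-n}\,\Tr\big[P_E\,(I\otimes P_F\rho_F^{\otimes n})\big]  \notag\\
&\leq\kappa^{-n}\,2^{n[H(E)-g(\bar n)+2\delta]}~.  \label{jac}
\end{align}
Here $\kappa^{-n}$ is the Jacobian, and the last step is Eq.~(\ref{typ}). On
the other hand, the marginal of $P_A|\Phi\rangle^{\otimes n}$ on $A'^n$ has
no eigenvalue above $2^{-n[H(A)-\delta]}$. Consequently
\begin{equation}
\big\Vert P_EP_FP_A|\Psi\rangle^{\otimes n}\big\Vert^2\leq
2^{-n[H(A)-\delta]}\,\Tr\tilde Q~.  \label{count}
\end{equation}
The left side tends to one. Inserting Eq.~(\ref{jac}), and letting
$n\to\infty$ and then $\delta\to0$, we find
\begin{equation}
H(A)-H(E)\leq-\log\kappa-g(\bar n)~.  \label{upper}
\end{equation}
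With Eqs.~(\ref{bounds}) and (\ref{lower}), this proves Eq.~(\ref{ER}).

The same dilation exhibits the known antidegradability \cite{CGH} for
$0<\tau\leq1/2$. Put $\eta:=\tau/(1-\tau)\leq1$ and choose the symplectic
completion $\mathbf T'=\mathbf T/\sqrt\eta$, $\mathbf R'=-\sqrt\eta\,\mathbf R$.
Eve mixes $C$, on a beam splitter of transmissivity $\eta$, with a fresh
Gaussian mode of CM $(1+\eta)\mathbf N$. This is a valid CM, since its
determinant is $w^2\geq1$. Her resulting channel has transmission matrix
$\mathbf T$ and noise matrix
$\eta^2\mathbf N+(1-\eta)(1+\eta)\mathbf N=\mathbf N$, so it equals
$\mathcal{G}$. Thus every one-mode Gaussian channel with $0<\tau\leq1/2$ and
$g(\bar n)<-\log(1-\tau)$ is antidegradable and has $K_\rev(\mathcal{G})>0$.
The proof of the theorem is complete.

We close with the supplement, on which nothing above depends. Following
Refs.~\cite{PGBL,Raul2}, Bob can improve on $E_R$ by adding noise to his
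detector. For $\tau\neq1$ and $\lambda:=(\kappa+w)/(1+\kappa w)$, we show that
$K_\rev^\otimes(\mathcal{G})\geq R_\rev:=\max\{0,r\}$, where
\begin{equation}
r:=\tfrac12\log(\lambda/\kappa)+h\big(\sqrt{w/\lambda}\big)-h(w)~.
\label{noisy}
\end{equation}
We also show that, for each $0<\tau<2$ with $\tau\neq1$, there is an interval
of temperatures on which $R_\rev>E_R(\mathcal{G})=0$.

Suppose that $H(E)<\infty$ and that Alice and Bob measure each copy, with
outcomes $X$ and $Y$ in finite sets. The rate $I(X:Y)-I(Y:E)$ of
Ref.~\cite{DW} is then reached by the standard hashing argument \cite{Hash},
which we recall. Bob applies a uniformly random function $f$ to his string
$y$, obtaining a key with $L$ values and a tag with
$J=\lceil2^{n[H(Y|X)+2\delta]}\rceil$ values. He announces $f$ and the tag.
Alice lists the strings of conditional probability at least
$2^{-n[H(Y|X)+\delta]}$. Her list contains $y$ with probability $1-o(1)$, and
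contains another string with the same tag with probability at most
$2^{-n\delta}$. As for secrecy, $\rho_{YE}^{\otimes n}$ is within $o(1)$ of
$P_EP_{YE}\rho_{YE}^{\otimes n}P_E=:\sum_y|y\rangle\langle y|\otimes\omega_y$.
For this operator, key and tag differ from a uniform pair independent of Eve
by
\begin{equation*}
\sum_y\Big(|f(y)\rangle\langle f(y)|-\frac I{LJ}\Big)\otimes\omega_y~.
\end{equation*}
The terms are independent with mean zero, so the mean squared Hilbert-Schmidt
norm is at most $\sum_y\Tr\omega_y^2\leq2^{-n[H(YE)-\delta]}$. The rank is at
most $LJ\,\Tr P_E$. As in Eq.~(\ref{dec}), the mean trace norm vanishes at
all key rates below $I(X:Y)-I(Y:E)-4\delta$. Real outcomes are covered by
finite binning, which approximates $I(X:Y)$ and cannot increase $I(Y:E)$.

If $\kappa\geq1$, then $1/w\leq\lambda\leq1$ and $r\leq0$. So let $\kappa<1$,
that is, $0<\tau<2$. Gaussian unitaries at the output and at the input make
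$\mathbf N=\kappa w\mathbf I$ and $\mathbf T=\sqrt\tau\,\mathbf I$. We can
take Eq.~(\ref{dil}) to be a beam splitter ($\tau<1$, upper sign) or a
two-mode squeezer ($\tau>1$, lower sign), with
$\hat q_C=\sqrt\kappa\,\hat q_{A'}\mp\sqrt\tau\,\hat q_e$. Alice uses the
two-mode squeezed vacuum of variance $\mu$ and measures $X=\hat q_A$. Bob
homodynes behind a balanced beam splitter. His rescaled outcome is
$Y=\sqrt\tau\,\hat q_{A'}+\sqrt\kappa\,\hat q_e+z$, where the vacuum noise $z$
has unit variance. Given $X$, the variance of $\hat q_{A'}$ is $1/\mu$. As
$\mu\to\infty$, we therefore have
\begin{align*}
I(X:Y)&=\tfrac12\log[\tau\mu/(1+\kappa w)]+o(1)~,\\
H(E)&=\log(e\kappa\mu/2)+h(w)+o(1)~,
\end{align*}
where the second line follows from Eqs.~(\ref{lower}) and (\ref{upper}).
Given $Y$, Eve's state is Gaussian, with no correlations between positions
and momenta. Observe that
$\hat q_C-\sqrt{\kappa/\tau}\,Y=(\mp\hat q_e-\sqrt\kappa\,z)/\sqrt\tau$. This
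variable and $\hat q_F$ have fixed covariances with $Y$, while the variance
of $Y$ diverges. The position and momentum blocks of her conditional CM thus
satisfy
\begin{equation*}
\mathbf V_q\to\begin{pmatrix}\frac{w+\kappa}{\tau}&c\\ c&w\end{pmatrix},\quad
\mathbf V_p=\begin{pmatrix}\kappa\mu+O(1)&O(1)\\ O(1)&w\end{pmatrix},
\end{equation*}
with $c^2=(w^2-1)/\tau$. Her entropy is $H(E|Y)=h(\nu_+)+h(\nu_-)$, where
$\nu_\pm^2$ are the eigenvalues of $\mathbf V_q\mathbf V_p$. The trace and the
determinant give $\nu_+^2\sim\kappa\mu(w+\kappa)/\tau$ and
$\nu_-^2\to w/\lambda$. Hence $I(X:Y)-H(E)+H(E|Y)\to r$, and the rate
$R_\rev$ is established.

The separation follows from the strict concavity of
$\Lambda(t):=4^{h(\sqrt t)}$ for $t\geq1$. To check it, write
$\sqrt t=\nu=\coth a$ with $a>0$. Then $d\ln\Lambda/d\nu=2a$ and
$\Lambda'(t)=a\Lambda/\nu>0$, so that
\begin{equation*}
\frac{d}{d\nu}\ln\Lambda'=2a-\frac{\sinh^2a}{a}-\tanh a<0~,
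\end{equation*}
because $\sinh^2a>a^2+a^4/3$ and $\tanh a>a-a^3/3$. Now fix $\kappa<1$ and
take the threshold temperature of Eq.~(\ref{ER}), at which $w>1$ and
$\Lambda(w^2)=\kappa^{-2}$. The number $w/\lambda=(w+\kappa w^2)/(w+\kappa)$
is the average of $1$ and $w^2$ with weights proportional to $w$ and
$\kappa$. Since $\Lambda(1)=1$, concavity gives
\begin{equation*}
\Lambda(w/\lambda)>\frac{w+1/\kappa}{w+\kappa}=\frac1{\kappa\lambda}~.
\end{equation*}
Thus $4^r=\kappa\lambda\,\Lambda(w/\lambda)>1$. By continuity, $r$ remains
positive at slightly higher temperatures, where $E_R(\mathcal{G})=0$.

To summarize, the bound $K_\rev\geq E_R$ follows from the orthogonality of
products of independent phases, and the value of $E_R$ for a one-mode
Gaussian channel with $\tau\neq1$ is set by a Jacobian and by the entropy of
the mode that Eve keeps aside. Both arguments use the same typical
projectors, which exist whenever the entropy is finite. For this reason the
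bosonic case requires no photon cutoff, no continuity estimate and no
extremality theorem.

\begin{thebibliography}{99}

\bibitem{RR} F. Grosshans \textit{et al.}, Nature \textbf{421}, 238 (2003).

\bibitem{PGBL} S. Pirandola, R. Garc\'{\i}a-Patr\'{o}n, S. L. Braunstein, and
S. Lloyd, Phys. Rev. Lett. \textbf{102}, 050503 (2009); arXiv:0809.3273.
Equations (\ref{bounds}), (\ref{ER}) and (\ref{noisy}) above correspond to
Eqs.~(1), (2) and (4) of that Letter.

\bibitem{Raul} R. Garc\'{\i}a-Patr\'{o}n, S. Pirandola, S. Lloyd, and J. H.
Shapiro, Phys. Rev. Lett. \textbf{102}, 210501 (2009).

\bibitem{DW} I. Devetak and A. Winter, Proc. R. Soc. A \textbf{461}, 207
(2005).

\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, Commun. Math. Phys.
\textbf{269}, 107 (2007).

\bibitem{HHWY} P. Hayden, M. Horodecki, A. Winter, and J. Yard, Open Syst.
Inf. Dyn. \textbf{15}, 7 (2008). This is the closest precedent for
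Eq.~(\ref{kraus}): a random code is produced there by a unitarily covariant
measurement.

\bibitem{PLOB} S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat.
Commun. \textbf{8}, 15043 (2017), and its Supplementary Notes.

\bibitem{Yamasaki} H. Yamasaki, \textit{Quantum information decoupling beyond
finite dimensions}, arXiv:2607.26123.

\bibitem{Wilde} M. M. Wilde, \textit{Convex splitting by binary quantum
hypothesis testing}, arXiv:2611.25496.

\bibitem{HolevoCanonical} A. S. Holevo, Probl. Inf. Transm. \textbf{43}, 1
(2007).

\bibitem{HolevoGain} A. S. Holevo, \textit{The entropy gain of
infinite-dimensional quantum channels}, arXiv:1003.5765. Proposition~1 bounds
the gain through the image of the identity, Proposition~2 evaluates it for
Gaussian channels with an invertible transmission matrix, and Proposition~3
is Gaussian extremality. The relevance of complementary channels is noted in
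the closing remarks.

\bibitem{Barber} M. Barber and S. Pirandola, \textit{Beyond reverse coherent
information in thermal-loss channels}, arXiv:2612.37471.

\bibitem{Phases} M. Horodecki, S. Lloyd, and A. Winter, Open Syst. Inf. Dyn.
\textbf{15}, 47 (2008); P. Hayden, P. W. Shor, and A. Winter, \textit{ibid.}
\textbf{15}, 71 (2008).

\bibitem{Uhlmann} A. Uhlmann, Rep. Math. Phys. \textbf{9}, 273 (1976). The
theorem provides $V$ with
$\langle v|V|u\rangle=\Vert\sqrt\alpha\sqrt\beta\Vert_1\geq
\Tr\sqrt\alpha\sqrt\beta$. The squared distance is then at most
$\Vert\sqrt\alpha-\sqrt\beta\Vert_2^2\leq\Vert\alpha-\beta\Vert_1$, by the
inequality of R. T. Powers and E. St{\o}rmer, Commun. Math. Phys.
\textbf{16}, 1 (1970).

\bibitem{DJKR} I. Devetak, M. Junge, C. King, and M. B. Ruskai, Commun. Math.
Phys. \textbf{266}, 37 (2006).

\bibitem{Lindblad} G. Lindblad, Commun. Math. Phys. \textbf{40}, 147 (1975).

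\bibitem{Review} For the Gaussian formalism, see C. Weedbrook \textit{et
al.}, Rev. Mod. Phys. \textbf{84}, 621 (2012).

\bibitem{CGH} F. Caruso, V. Giovannetti, and A. S. Holevo, New J. Phys.
\textbf{8}, 310 (2006).

\bibitem{Twirl} This is the orthogonality relation
$\int d\xi\,\langle a|D_\xi|b\rangle\langle b'|D_\xi^\dagger|a'\rangle=
\langle a|a'\rangle\langle b'|b\rangle$; see A. S. Holevo,
\textit{Probabilistic and Statistical Aspects of Quantum Theory}
(North-Holland, Amsterdam, 1982). We use it only inside traces against
positive operators, so that sums and integrals can be exchanged by Tonelli's
theorem.

\bibitem{Raul2} R. Garc\'{\i}a-Patr\'{o}n and N. J. Cerf, Phys. Rev. Lett.
\textbf{102}, 130501 (2009).

\bibitem{Hash} D. Slepian and J. K. Wolf, IEEE Trans. Inf. Theory
\textbf{19}, 471 (1973); R. Renner and R. K\"{o}nig, Lect. Notes Comput. Sci.
\textbf{3378}, 407 (2005).

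\end{thebibliography}
\end{document}
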